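\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\ass}[1]{\medskip\noindent\textbf{Assumption #1.}}
\newenvironment{pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
  {\hfill$\square$\medskip}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Counting Proof of the Limit Theorem for Adequacy Checks in
Dynamic Discrete Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Kheifets and Velasco
(2012). The theorem describes the limit, under the null and under local
alternatives, of the bivariate empirical process of randomized probability
integral transforms with estimated parameters. In a sample of size $T$,
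estimation changes only $O_p(\sqrt T)$ of the indicators that define the
process at any point. A sum with so few nonzero terms can be replaced by the
sum of its conditional means, and doing this once for each lag gives the
estimation effect. Local alternatives need no further expansion. The only limit
theorems quoted, apart from the law of large numbers, are Donsker's theorem for
iid data and the scalar martingale central limit theorem. No stationarity,
mixing or differentiability is assumed. We also record the corrections that the
printed statement requires.
\end{abstract}

\section{Introduction}

A dynamic probit, logit or ordered choice model specifies the whole
distribution of a discrete variable given the past. Kheifets and Velasco
(2012), henceforth KV, check such a specification by adding continuous noise to
the observations and taking conditional probability integral transforms. At the
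true parameter the transforms are iid uniform, so the empirical distribution of
consecutive pairs can be compared with the uniform law on the square. The main
result of KV, their Proposition~3, gives the limit of the resulting statistics
when the parameter is estimated, under the null and under local alternatives.

KV deduce it from the theory for continuous data of Kheifets (2015), which they
cite in a 2011 version. They verify four regularity conditions of that theory,
first under the null and then under the alternatives, and the weak convergence
argument itself is imported. Kheifets (2015, Section~3) identifies the overlap
between consecutive pairs as the obstacle, and leaves out processes of
dimension above two because of the length of the argument. The later work known
to us either relies on the same theory (Kheifets, 2018) or studies a different,
nonrandomized process for differentiable models (Kheifets and Velasco, 2017).

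Our proof rests on a count. Estimation moves each transform by $O_p(T^{-1/2})$,
and only $O_p(\sqrt T)$ of $T$ iid uniforms lie that close to any threshold.
The estimation effect is therefore a sum with $O_p(\sqrt T)$ nonzero terms. An
elementary inequality, which involves only the realized number of nonzero
terms, allows us to replace each term by its conditional mean. This removes the
most recent indicator from a product of indicators, so the overlap is dealt
with by taking the same step twice.

The tools are known. Reducing a supremum to a grid by monotonicity is the usual
device for residual empirical processes; see Loynes (1980) and Bai (2003).
Johansen and Nielsen (2016) replace such processes by their compensators using
iterated exponential martingale inequalities. The comparison of a count with
the sum of its conditional probabilities is studied by Freedman (1973), and our
Lemma~\ref{lem:count} uses the logarithmic inequality found in Cesa-Bianchi,
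Mansour and Stoltz (2007) and, for martingales, in Fan, Grama and Liu (2015).
Kheifets and Velasco (2017) use a martingale decomposition like
(\ref{eq:mart}) for their nonrandomized process. Contiguity is due to Le Cam
(1960), and splitting a one-dependent sequence by parity is standard.

What we contribute is a way of combining them that removes most of the work:
1)~the estimation effect follows from one formula, (\ref{eq:step}), without
chaining or moment bounds for increments; 2)~the same formula handles any fixed
number of lags; 3)~tightness is inherited from the iid case; and 4)~the
expansion is proved under the null only, after which one scalar central limit
theorem gives both parts of the result. Nothing is quoted from the papers of
Kheifets and Velasco in the proofs.

Section~2 defines the statistics. Section~3 states the assumptions and results
and relates them to the printed statement. Section~4 concludes, and the proofs
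are in the Appendix.

\section{Test statistics}

We observe $(Y_t,X_t)$, $t=1,\ldots,T$, with $Y_t\in\{0,\ldots,J\}$. Put
$\Omega_t=\{X_t,X_{t-1},\ldots;Y_{t-1},Y_{t-2},\ldots\}$. The model is a family
of conditional cdf's $F_t(j|\theta)=F_t(j|\Omega_t,\theta)$,
$\theta\in\Theta\subseteq\mathbb R^L$, with masses $f_t(j|\theta)$ and with
$F_t(-1|\theta)=0$. Write $F_t=F_t(\cdot|\theta_0)$, and let
$H_t=H(\cdot|\Omega_t)$ be another conditional cdf on $\{0,\ldots,J\}$. For a
fixed $T_0\ge0$ and $T\ge T_0$ the hypotheses are
\[
H_0:\ Y_t|\Omega_t\sim F_t,\qquad
H_{1T}:\ Y_t|\Omega_t\sim\bigl(1-\sqrt{T_0/T}\bigr)F_t+\sqrt{T_0/T}\,H_t .
\]
They differ only in these conditional laws, for $1\le t\le T$. The law of
$\Omega_1$ and the law of each exogenous $X_t$ given the past are common to
both.

Let $Z_t$ be iid uniform on $[0,1]$ and independent of the data. The randomized
transform is
\begin{equation}\label{eq:U}
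U_t(\theta)=(1-Z_t)F_t(Y_t-1|\theta)+Z_tF_t(Y_t|\theta),\qquad
U_t=U_t(\theta_0).
\end{equation}
Noise with another continuous cdf $F_z$ enters KV's transform only through the
uniform variable $F_z(Z_t)$, so (\ref{eq:U}) is the general case. As in
Kheifets (2015, Section~3), the information set is not truncated. We write
$E_t$ and $P_t$ for conditioning on
$\mathcal F_t=\sigma(\Omega_t,Z_1,\ldots,Z_{t-1})$. Thus $U_t(\theta)$ is
$\mathcal F_{t+1}$-measurable.

Suppose an observation has cdf $G$ with masses $g$, and is transformed using a
cdf $F$ with masses $f>0$. With probability $g(j)$ the transform is uniform on
$[F(j-1),F(j)]$. Hence
\begin{equation}\label{eq:law}
\text{its density is at most }1/\min_jf(j),\quad
\text{and its cdf on $[0,1]$ is }x+d(G,F,x),
\end{equation}
where $d(G,F,\cdot)$ interpolates linearly the values $G(j)-F(j)$ at the points
$F(j)$, $j=-1,\ldots,J$. This is the function $d$ of KV, and
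$|d|\le\max_j|G(j)-F(j)|$. Taking $G=F=F_t$ shows that under $H_0$ the variable
$U_t$ is uniform given $\mathcal F_t$. So the $U_t$ are iid uniform.

Sums run over $t=2,\ldots,T$ unless shown otherwise. For $r\in[0,1]^2$ let
\[
V_{2T}(r,\theta)=\frac1{\sqrt T}\sum_t
\bigl[I(U_t(\theta)\le r_1)I(U_{t-1}(\theta)\le r_2)-r_1r_2\bigr].
\]
Put $V_{2T}(r)=V_{2T}(r,\theta_0)$ and $\hat V_{2T}(r)=V_{2T}(r,\hat\theta)$,
where $\hat\theta$ is an estimator. The version in KV differs by one summand
and by a factor tending to one, which does not affect any limit. The test
statistics are $\Gamma(\hat V_{2T})$ for continuous
$\Gamma:\ell^\infty([0,1]^2)\to\mathbb R$, for instance the Kolmogorov--Smirnov
and Cram\'er--von Mises functionals.

\section{Asymptotic properties of specification tests}

Let $B_T=\{\theta:\|\theta-\theta_0\|\le MT^{-1/2}\}$ and
$d_t(x,v)=d(F_t,F_t(\cdot|v),x)$. Suprema over parameters are understood to be
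measurable. The following are the assumptions of KV, with the corrections
explained at the end of this section.

\ass{1} For some $c>0$, $f_t(j|\theta)\ge c$ for all $t$, all $j$ and all
$\theta$ in a fixed neighborhood of $\theta_0$.

\ass{2} For all $M,M_2,\delta>0$:
\begin{itemize}
\item[(2.1)] $\displaystyle E\max_{t\le T}\sup_{u\in B_T}\max_j
|F_t(j|u)-F_t(j|\theta_0)|=O(T^{-1/2})$.
\item[(2.2)] $\displaystyle\max_j\frac1{\sqrt T}\sum_{t=1}^T\
\sup_{u,v\in B_T,\ \|u-v\|\le M_2T^{-1/2-\delta}}
|F_t(j|u)-F_t(j|v)|=o_p(1)$.
\item[(2.3)] For a continuous $h:[0,1]^2\to\mathbb R^L$,
\[
\sup_{v\in B_T}\sup_r\Bigl|\frac1{\sqrt T}\sum_th_t(r,v)
+h(r)'\sqrt T(v-\theta_0)\Bigr|=o_p(1),
\]
where $h_t(r,v)=r_1d_{t-1}(r_2,v)+d_t(r_1,v)I(U_{t-1}\le r_2)$.
\end{itemize}

\ass{3} Under $H_0$, with $\ell_t=\ell(Y_t,\Omega_t)$,
\[
\sqrt T(\hat\theta-\theta_0)=\frac1{\sqrt T}\sum_{t=1}^T\ell_t+o_p(1),\qquad
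E(\ell_t|\Omega_t)=0,\qquad
\frac1T\sum_{t=1}^T\ell_t\ell_t'\overset p\to\Psi .
\]

We use (2.1) only as a bound in probability. By Lemma~\ref{lem:contig} in the
Appendix, it makes no difference whether bounds and limits in probability are
read under $H_0$ or under $H_{1T}$.

A sequence of processes $V_T$ is asymptotically equicontinuous if
$\sup_{\|r-s\|\le\eta_T}|V_T(r)-V_T(s)|=o_p(1)$ for every $\eta_T\to0$. We
begin with known parameters and then give the estimation effect.

\begin{prop}\label{prop:tight}
Under $H_0$, $V_{2T}$ is asymptotically equicontinuous.
\end{prop}

\begin{prop}\label{prop:exp}
Suppose Assumptions 1 and 2 hold. Under $H_0$, for every $M$,
\[
\sup_{u\in B_T}\sup_{s\in[0,1]^2}
\bigl|V_{2T}(s,u)-V_{2T}(s)+h(s)'\sqrt T(u-\theta_0)\bigr|=o_p(1).
\]
\end{prop}

To describe the limit, define
\[
m_t(r)=[I(U_t\le r_1)-r_1]\,I(U_{t-1}\le r_2)+r_1[I(U_t\le r_2)-r_2].
\]
Under $H_0$ we have $E_tm_t(r)=0$. For any data, telescoping gives
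\begin{equation}\label{eq:mart}
\Bigl|\sqrt T\,V_{2T}(r)-\sum_tm_t(r)\Bigr|\le1 .
\end{equation}
As in KV, the limit law is expressed through limits of averages, whose
existence is part of the statement. They are the nonrandom quantities
\begin{align*}
\gamma(r)&=\plim\frac1T\sum_tm_t(r)\ell_t,\qquad\qquad
\xi=\plim\frac1T\sum_tE_t^H\ell_t,\\
k(r)&=\plim\frac1T\sum_t\bigl\{r_1d(H_{t-1},F_{t-1},r_2)
+d(H_t,F_t,r_1)I(U_{t-1}\le r_2)\bigr\}.
\end{align*}
Here $E_t^H$ is the expectation given $\mathcal F_t$ when $Y_t$ is drawn from
$H_t$. The limits are needed only pointwise in $r$, and $k$ and $\xi$ are
needed only for local alternatives. Let $(V_{2\infty},\psi_\infty)$ be centered
Gaussian with $E\psi_\infty\psi_\infty'=\Psi$,
$EV_{2\infty}(r)\psi_\infty=\gamma(r)$, and $EV_{2\infty}(r)V_{2\infty}(s)$
equal to the null expectation
\[
Em_t(r)m_t(s)=(r_1\wedge s_1)(r_2\wedge s_2)+(r_1\wedge s_2)r_2s_1
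+(r_2\wedge s_1)r_1s_2-3r_1r_2s_1s_2 .
\]
Put $\hat V_{2\infty}=V_{2\infty}-h'\psi_\infty$.

\begin{prop}[Kheifets and Velasco]\label{prop:main}
Suppose Assumptions 1--3 hold.

a) Under $H_0$, $\ \Gamma(\hat V_{2T})\overset d\to\Gamma(\hat V_{2\infty})$.

b) Under $H_{1T}$, $\ \Gamma(\hat V_{2T})\overset d\to
\Gamma\bigl(\hat V_{2\infty}+\sqrt{T_0}\,k-\sqrt{T_0}\,\xi'h\bigr)$.
\end{prop}

Restriction to $r_2=1$ is a continuous map, so the result for the one-parameter
process $\hat V_{1T}=\hat V_{2T}(\cdot,1)$ follows.

\begin{cor}
Suppose Assumptions 1--3 hold and $\Gamma$ is continuous on
$\ell^\infty([0,1])$. Under $H_{1T}$, and under $H_0$ with $T_0=0$,
\[
\Gamma(\hat V_{1T})\overset d\to\Gamma\bigl(\hat V_{2\infty}(\cdot,1)
+\sqrt{T_0}\,k(\cdot,1)-\sqrt{T_0}\,\xi'h(\cdot,1)\bigr).
\]
\end{cor}

\paragraph{Relation to the printed statement.}
Our wording departs from KV in four places, where a literal reading is vacuous,
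excludes the simplest model, or makes the result false. One example shows this;
it plays no part in the proofs. Let $J=1$, $F_t(0|\theta)=\theta$ and
$\theta_0=1/2$. Let $X_t\equiv X\in\{-1,1\}$ be independent of the $Y_t$, and
take $\ell_t=X(1/2-Y_t)$ and $\hat\theta=1/2+T^{-1}\sum_{t=1}^T\ell_t$. Then
$d_t(x,v)=(1/2-v)\min\{x/v,(1-x)/(1-v)\}$, and Assumptions 1--3 hold with
$h(r)=2r_1\min(r_2,1-r_2)+2r_2\min(r_1,1-r_1)$. By Proposition~\ref{prop:exp}
and Lemma~\ref{lem:contig}, under either hypothesis,
\begin{equation}\label{eq:ex}
\hat V_{2T}(1/2,1)=(1-X)\,T^{-1/2}\sum_t(1/2-Y_t)+o_p(1).
\end{equation}
\begin{enumerate}
\item Assumption 1 is printed for every positive lower bound, which no
distribution satisfies. We require it for some bound.

\item In (2.3) and in $k$, KV print $F(Y_{t-1}|\Omega_{t-1},\theta_0)$ where we
have the randomized transform $U_{t-1}$. Their proof uses the randomized
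transform; see their condition (K2.4). Without it (2.3) fails even in the
example, because the limit jumps at $r_2=1/2$.

\item KV print $\xi$ as the limit of $T^{-1}\sum_t\ell_t$, while their
discussion of $\xi$ refers to the conditional mean under $H$, which we use.
Take $X=1$ and a constant $H(0)\ne1/2$. Then (\ref{eq:ex}) tends to zero, which
forces $\xi=k(1/2,1)=H(0)-1/2$. The plain average tends to zero under $H_{1T}$.

\item KV define the covariance of $(V_{2\infty},\psi_\infty)$ as a limit of
expectations. We take it as a limit in probability, as Assumption~3 does for
$\Psi$; compare Assumption~4(C) of Kheifets and Velasco (2017). Convergence of
expectations is not sufficient. If $X$ is a fair random sign, all the
expectations converge, but the null limit of (\ref{eq:ex}) is an equal mixture
of $N(0,1)$ and a point mass at zero, which is not Gaussian.
\end{enumerate}
For a time-invariant model with stationary ergodic data under $H_0$, the
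ergodic theorem gives the existence of $\gamma$, $k$ and $\xi$, and the two
definitions in item~4 agree.

\section{Conclusion}

The estimation effect in the tests of KV can be found by counting the
indicators that estimation changes and replacing each change by its conditional
mean. The rest of the theorem follows from the iid theory, a bound on a
likelihood ratio and the martingale central limit theorem. We have not
revisited the separate bootstrap result or the simulations of KV.

\section*{Appendix}

We quote the following textbook results.
\begin{itemize}
\item[(D)] The empirical process of iid uniform points on $[0,1]$ or $[0,1]^2$
is $O_p(1)$ in the supremum norm and asymptotically equicontinuous (Donsker's
theorem; see Bickel and Wichura, 1971, for the square).
\item[(W)] Asymptotic equicontinuity and convergence of the finite-dimensional
distributions imply weak convergence, written $\Rightarrow$, in
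$\ell^\infty([0,1]^2)$ (van der Vaart and Wellner, 1996, Theorems 1.5.4 and
1.5.7).
\item[(M)] If a uniformly bounded martingale difference array satisfies
$\max_t|\chi_{Tt}|\overset p\to0$ and $\sum_t\chi_{Tt}^2\overset p\to\sigma^2$
for a constant $\sigma^2$, then $\sum_t\chi_{Tt}\overset d\to N(0,\sigma^2)$
(McLeish, 1974; Hall and Heyde, 1980, Theorem 3.2 and the remarks after it).
\end{itemize}

\begin{pf}{Proposition \ref{prop:tight}}
The pairs $(U_t,U_{t-1})$ with $t$ even are iid uniform on the square, and so
are those with $t$ odd. Thus $V_{2T}$ is the sum of two iid empirical
processes, each multiplied by a constant at most one. Apply (D) to each.
\end{pf}

\begin{lemma}\label{lem:count}
For each $T$ take a family of sequences $(z_t)_{t\le T}$, indexed by a
nonrandom set of size at most polynomial in $T$, where $z_t\in\{-1,0,1\}$ is
$\mathcal F_{t+1}$-measurable. If $N=\sum_t|z_t|$ is $O_p(\sqrt T)$ uniformly
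over the family, then $S=\sum_t(z_t-E_tz_t)$ is $o_p(\sqrt T)$ uniformly over
the family.
\end{lemma}

\begin{pf}{Lemma \ref{lem:count}}
We have $e^{y-y^2}\le1+y$ for $|y|\le1/2$. So for $|\lambda|\le1/2$,
\[
E_te^{\lambda z_t-\lambda^2|z_t|}\le1+\lambda E_tz_t\le e^{\lambda E_tz_t}.
\]
Successive conditioning gives $Ee^{\lambda S-\lambda^2N}\le1$, and therefore
$P(\lambda S-\lambda^2N>T^{1/4})\le e^{-T^{1/4}}$. Take $\lambda=\pm T^{-1/8}$
and add these probabilities over the family. With probability tending to one,
every member satisfies $|S|\le T^{-1/8}N+T^{3/8}$.
\end{pf}

\begin{pf}{Proposition \ref{prop:exp}}
Let $T$ be so large that Assumption~1 applies on $B_T$, and set
\begin{align*}
\Delta&=\max_{t\le T}\sup_{v\in B_T}\max_j|F_t(j|v)-F_t(j|\theta_0)|,\\
w_t&=T^{-1}+\max_j\sup_{u,v\in B_T,\ \|u-v\|\le1/T}|F_t(j|u)-F_t(j|v)|.
\end{align*}
Then $w_t$ is $\mathcal F_t$-measurable and $w_t\le T^{-1}+2\Delta$. By (2.1),
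$\Delta=O_p(T^{-1/2})$. By (2.2) with $\delta=1/2$, and because $J$ is finite,
$\sum_tw_t=o_p(\sqrt T)$.

\emph{Sandwich.} Choose a nonrandom grid of polynomial size in
$[0,1]^2\times B_T$ such that every $(s,u)$ has a grid point $(r,v)$ within
distance $1/T$. By (\ref{eq:U}), $|U_t(u)-U_t(v)|\le w_t-T^{-1}$, so
\begin{equation}\label{eq:sand}
I(U_t(v)+w_t\le r_i)\le I(U_t(u)\le s_i)\le I(U_t(v)-w_t\le r_i),\qquad i=1,2.
\end{equation}
Let $W_t=U_t(v)\pm w_t$, with the same sign for all $t$. The estimates below
are uniform over the grid, the sign and $x\in\{r_1,r_2\}$. By (\ref{eq:law})
and Assumption~1,
\begin{equation}\label{eq:mean}
P_t(W_t\le x)=x+d_t(x,v)+e_t,\qquad|d_t(x,v)|\le\Delta,\quad|e_t|\le w_t/c.
\end{equation}

\emph{Count.} We have $|W_t-U_t|\le\rho:=3\Delta+T^{-1}$. Hence, by (D),
\begin{equation}\label{eq:count}
\begin{split}
\#\{t\le T:I(W_t\le x)\ne I(U_t\le x)\}
&\le\#\{t\le T:|U_t-x|\le\rho\}\\
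&\le2T\rho+O_p(\sqrt T)=O_p(\sqrt T).
\end{split}
\end{equation}
The bound from (D) holds for all intervals at once, so $\rho$ may be random.

\emph{Removing one lag.} Let $A_t,A_t^0\in\{0,1\}$ be
$\mathcal F_t$-measurable weights, which may depend on the grid point and the
sign, with $\sum_t|A_t-A_t^0|=O_p(\sqrt T)$ uniformly. By (\ref{eq:count}),
Lemma~\ref{lem:count} applies to $z_t=A_tI(W_t\le x)-A_t^0I(U_t\le x)$. By
(\ref{eq:mean}),
\[
E_tz_t=A_t^0d_t(x,v)+x(A_t-A_t^0)+\bigl[(A_t-A_t^0)d_t(x,v)+A_te_t\bigr].
\]
The absolute values of the brackets add up to at most
$\Delta\sum_t|A_t-A_t^0|+\sum_tw_t/c=o_p(\sqrt T)$. Therefore
\begin{equation}\label{eq:step}
\sum_t\bigl[A_tI(W_t\le x)-A_t^0I(U_t\le x)\bigr]
=\sum_tA_t^0d_t(x,v)+x\sum_t(A_t-A_t^0)+o_p(\sqrt T).
\end{equation}

Apply (\ref{eq:step}) with $x=r_1$, $A_t=I(W_{t-1}\le r_2)$ and
$A_t^0=I(U_{t-1}\le r_2)$, which (\ref{eq:count}) permits. Up to two end terms,
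the last sum on the right is the left side of (\ref{eq:step}) for $x=r_2$ and
unit weights. It therefore equals $\sum_td_{t-1}(r_2,v)+o_p(\sqrt T)$, and we
obtain
\begin{align*}
\sum_tI(W_t\le r_1)I(W_{t-1}\le r_2)
={}&\sum_tI(U_t\le r_1)I(U_{t-1}\le r_2)\\
&+\sum_th_t(r,v)+o_p(\sqrt T).
\end{align*}
The two sums on the right do not depend on the sign in $W_t$. So
(\ref{eq:sand}), the bound $|s_1s_2-r_1r_2|\le2/T$ and (2.3) give
\[
V_{2T}(s,u)=V_{2T}(r)-h(r)'\sqrt T(v-\theta_0)+o_p(1)
\]
uniformly in $(s,u)$. Proposition~\ref{prop:tight} and the uniform continuity
of $h$ allow us to replace $(r,v)$ by $(s,u)$ on the right.
\end{pf}

\noindent\emph{Remark.} With products of $p-1$ lagged indicators as weights,
(\ref{eq:step}) reduces the $p$-variate sum to the $(p-1)$-variate one. By
induction, Proposition~\ref{prop:exp} holds for the process of
$(U_t,\ldots,U_{t-p+1})$ for any fixed $p$, when (2.3) is assumed for
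\[
h_t(r,v)=\sum_{i=1}^pr_1\cdots r_{i-1}\,d_{t-i+1}(r_i,v)
\prod_{j=i+1}^pI(U_{t-j+1}\le r_j).
\]
In Proposition~\ref{prop:tight} one then splits the dates modulo $p$.

\begin{lemma}\label{lem:contig}
Suppose Assumption 1 holds. A sequence of events determined by
$(\Omega_T,Y_T,Z_1,\ldots,Z_T)$ has probability tending to zero under $H_0$ if
and only if it does under $H_{1T}$.
\end{lemma}

\begin{pf}{Lemma \ref{lem:contig}}
Let $f_t$ and $g_t$ be the conditional masses of $Y_t$ under $H_0$ and
$H_{1T}$. The likelihood ratio is $\Lambda=\prod_{t=1}^Tg_t(Y_t)/f_t(Y_t)$, and
under $H_0$
\[
E_t\Bigl(\frac{g_t(Y_t)}{f_t(Y_t)}\Bigr)^2
=1+\sum_j\frac{(g_t(j)-f_t(j))^2}{f_t(j)}\le1+\frac{2T_0}{cT}.
\]
So $E\Lambda^2\le e^{2T_0/c}$, and the Cauchy--Schwarz inequality gives
$P_{H_{1T}}(A)^2\le e^{2T_0/c}P_{H_0}(A)$. For $T\ge4T_0$ we have $g_t\ge c/2$,
and the same argument applies with $f_t$ and $g_t$ exchanged.
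\end{pf}

\begin{pf}{Proposition \ref{prop:main}}
We prove both parts together. For part a) take $T_0=0$ and omit all terms
involving $H$. Fix finitely many points $r^i\in[0,1]^2$, numbers $a_i$ and a
vector $b\in\mathbb R^L$. Put
\[
\zeta_t=\sum_ia_im_t(r^i)+b'\ell_t,\qquad
K_t=2\sum_i|a_i|+\|b\|\max_j\|\ell(j,\Omega_t)\|.
\]
Then $K_t$ is $\mathcal F_t$-measurable and bounds $|\zeta_t|$ for every value
of $(Y_t,Z_t)$. Let $\sigma^2$ be the variance of
$\sum_ia_iV_{2\infty}(r^i)+b'\psi_\infty$. We claim that
\begin{equation}\label{eq:clt}
\frac1T\sum_t\zeta_t^2\overset p\to\sigma^2,\qquad
\max_{t\le T}K_t=o_p(\sqrt T).
\end{equation}

By Lemma~\ref{lem:contig} it suffices to check this under $H_0$. The first
statement follows from the definitions of $\Psi$ and $\gamma$ and the law of
large numbers for the bounded one-dependent products $m_t(r^i)m_t(r^j)$. For
the second, Assumption~3 gives
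$T^{-1}\sum_{1\le t\le yT}\|\ell_t\|^2\overset p\to y\tr\Psi$ for each
$y\in[0,1]$. Cutting the sample into $q$ equal blocks shows that
$\max_t\|\ell_t\|^2/T\le\tr\Psi/q+o_p(1)$ for every $q$, so
$\max_t\|\ell_t\|=o_p(\sqrt T)$. At the first date on which
$\max_j\|\ell(j,\Omega_t)\|$ exceeds a level $y$, the maximizing $j$ is
observed with conditional probability at least $c$. Hence
\[
c\,P\Bigl(\max_{t\le T}\max_j\|\ell(j,\Omega_t)\|>y\Bigr)
\le P\Bigl(\max_{t\le T}\|\ell_t\|>y\Bigr),
\]
which completes the proof of (\ref{eq:clt}).

Now work under $H_{1T}$. The conditional law of $Y_t$ is a mixture, and
$\zeta_t$ has mean zero under its null component. So
$E_t\zeta_t=\sqrt{T_0/T}\,E_t^H\zeta_t$. By (\ref{eq:law}),
\[
E_t^Hm_t(r)=d(H_t,F_t,r_1)I(U_{t-1}\le r_2)+r_1d(H_t,F_t,r_2).
\]
The definitions of $k$ and $\xi$, and (\ref{eq:clt}), now give
\[
\frac1{\sqrt T}\sum_tE_t\zeta_t\overset p\to
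\mu:=\sqrt{T_0}\Bigl(\sum_ia_ik(r^i)+b'\xi\Bigr),\qquad
\frac1T\sum_t(E_t\zeta_t)^2\le\frac{T_0}T\max_tK_t^2\overset p\to0 .
\]
The martingale differences
$\chi_{Tt}=T^{-1/2}(\zeta_t-E_t\zeta_t)I(K_t\le\sqrt T)$ are bounded by~2. By
(\ref{eq:clt}) their maximum is $o_p(1)$, and all the indicators equal one with
probability tending to one. By (\ref{eq:clt}), the last display and the
triangle inequality in $\mathbb R^{T-1}$,
$\sum_t\chi_{Tt}^2\overset p\to\sigma^2$. So (M) yields
$T^{-1/2}\sum_t\zeta_t\overset d\to N(\mu,\sigma^2)$.

By Lemma~\ref{lem:contig}, Propositions \ref{prop:tight} and \ref{prop:exp} and
the expansion in Assumption~3 remain valid under $H_{1T}$. The Cram\'er--Wold
device, (\ref{eq:mart}) and (W) therefore give
\[
\bigl(V_{2T},\sqrt T(\hat\theta-\theta_0)\bigr)\Rightarrow
\bigl(V_{2\infty}+\sqrt{T_0}\,k,\ \psi_\infty+\sqrt{T_0}\,\xi\bigr).
\]
In particular $\limsup_TP(\hat\theta\notin B_T)\to0$ as $M\to\infty$. So
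Proposition~\ref{prop:exp} gives
$\hat V_{2T}=V_{2T}-h'\sqrt T(\hat\theta-\theta_0)+o_p(1)$ in the supremum
norm. The continuous mapping theorem completes the proof.
\end{pf}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Bai, J. (2003). Testing parametric conditional distributions of dynamic
models. \emph{Review of Economics and Statistics} 85, 531--549.
\item Bickel, P. J. and M. J. Wichura (1971). Convergence criteria for
multiparameter stochastic processes and some applications. \emph{Annals of
Mathematical Statistics} 42, 1656--1670.
\item Cesa-Bianchi, N., Y. Mansour and G. Stoltz (2007). Improved second-order
bounds for prediction with expert advice. \emph{Machine Learning} 66, 321--352.
\item Fan, X., I. Grama and Q. Liu (2015). Exponential inequalities for
martingales with applications. \emph{Electronic Journal of Probability} 20,
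no.~1, 1--22.
\item Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the
strong law, with the Poisson approximation as a by-product. \emph{Annals of
Probability} 1, 910--925.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.
\item Johansen, S. and B. Nielsen (2016). Analysis of the Forward Search using
some new results for martingales and empirical processes. \emph{Bernoulli} 22,
1131--1183. arXiv:1602.00886.
\item Kheifets, I. (2015). Specification tests for nonlinear dynamic models.
\emph{Econometrics Journal} 18, 67--94. arXiv:1410.3533.
\item Kheifets, I. (2018). Multivariate specification tests based on a dynamic
Rosenblatt transform. \emph{Computational Statistics and Data Analysis}.
arXiv:1801.10251.
\item Kheifets, I. and C. Velasco (2012). Model adequacy checks for discrete
choice dynamic models. arXiv:1204.1673.
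\item Kheifets, I. and C. Velasco (2017). New goodness-of-fit diagnostics for
conditional discrete response models. \emph{Journal of Econometrics} 200,
135--149. arXiv:1706.00378.
\item Le Cam, L. (1960). Locally asymptotically normal families of
distributions. \emph{University of California Publications in Statistics} 3,
37--98.
\item Loynes, R. M. (1980). The empirical distribution function of residuals
from generalised regression. \emph{Annals of Statistics} 8, 285--298.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance
principles. \emph{Annals of Probability} 2, 620--628.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\end{list}

\end{document}
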